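\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}

\usepackage{hyperref}

\newcommand{\Sp}{\mathbb{S}}
\newcommand{\lH}{\lambda_{\mathcal H}}
\newcommand{\lS}{\lambda_{\mathcal S}}

\title[Optimal sets for Bonnesen type inequalities]{Optimal sets and best constants for Bonnesen type isoperimetric inequalities in dimension $n\geq 3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine, for every $n\ge3$ and every small $\lambda>0$, the convex body of $\mathbb R^n$ with the least isoperimetric deficit among those whose Hausdorff deviation from the spherical shape is at least $\lambda$. It is unique up to similarities, and it is a spindle bounded by two cones and a Delaunay hypersurface. As a consequence, Favard's theorem on the circumradius extends to all dimensions for bodies with small deficit. We also compute, in the limit of small deficit, the best constants in Fuglede's stability estimates and in the higher dimensional form of Bonnesen's inequality for the minimal annulus.
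\end{abstract}

\maketitle

\section{Introduction}

For planar convex sets, the stability of the isoperimetric inequality in the uniform metric is known in optimal form. Following the work of Bernstein \cite{Be}, Bonnesen \cite{Bo} proved that $P(E)^2-4\pi|E|\geq 4\pi w^2$, where $w$ is the width of the thinnest annulus containing $\partial E$, and that the constant cannot be improved. Favard \cite{Fa} showed that the symmetric lens has the largest circumradius for given area and perimeter. Alvino, Ferone and Nitsch \cite{AFN} found the convex set of least perimeter with given area and given Hausdorff distance from the discs of that area. A related existence problem, under an interior cone condition, is the subject of the note \cite{BCP1} by Bove, Croce and Pisante.

Let now $E\subset\mathbb R^n$ be a convex body with barycenter $x_E$ and volume $|E|=\omega_nr^n$. We write $B_r(z)$ for closed balls, $B_r=B_r(0)$, and $d_{\mathcal H}$ for the Hausdorff distance. The isoperimetric deficit of $E$ is $D(E)=P(E)/P(B_r)-1$.

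\begin{defn}
The deviation of $E$ from the spherical shape, its barycentric deviation and its shell width are, respectively,
$$\lH(E)=\min_{z\in\mathbb R^n}\frac{d_{\mathcal H}(E,B_r(z))}{r},\qquad \lambda_0(E)=\frac{d_{\mathcal H}(E,B_r(x_E))}{r},$$
$$\lS(E)=\min\Big\{\frac{R_2-R_1}{r}:\ B_{R_1}(z)\subset E\subset B_{R_2}(z),\ z\in\mathbb R^n\Big\}.$$
\end{defn}

These quantities are invariant under similarities, and $\lH\le\lambda_0$, $\lH\le\lS\le2\lH$. The basic result in higher dimension is due to Fuglede \cite[Theorem 2.3]{Fu}.

\begin{thm}\label{thm:F}
Let $n\geq3$. There are $\delta_n,C_n>0$ such that every convex body $E\subset\mathbb R^n$ with $0<D(E)<\delta_n$ satisfies
$$\lambda_0(E)\le C_n\begin{cases}\big(D(E)\log\frac1{D(E)}\big)^{\frac12}&\text{for } n=3,\\ D(E)^{\frac2{n+1}}&\text{for } n\geq4.\end{cases}$$
\end{thm}

The orders are optimal, and estimates of the same kind for non-convex sets were obtained by Fusco, Gelli and Pisante \cite{FGP}. These works give neither the best constants nor the optimal sets. Recently Bove, Croce and Pisante \cite{BCP2} proved that the ratio $\mathcal Q_*=D\log(D+1/D)P^3/\lH^2$ has a minimizer among convex bodies of $\mathbb R^3$ of volume $\omega_3$. Their main estimate is $\liminf\mathcal Q_*\geq\frac{64}3\pi^3$ as $\lH\to0$. They leave the optimal value of this limit undetermined, and observe that what is known about optimal sets is almost entirely planar.

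The optimal sets turn out to be the following ones. Throughout the paper
$$n\geq3,\qquad m=n-1,\qquad q=\frac1{m^2-1}.$$

\begin{defn}
For $0<\varepsilon<1/(1+q)$ let
$$\gamma(r)=\begin{cases}(1+q)\varepsilon&\text{for }0\le r\le\varepsilon,\\ r+q\varepsilon^mr^{1-m}&\text{for }r\geq\varepsilon,\end{cases}\qquad f(r)=\int_r^{r_*}\frac{\gamma(s)\,ds}{\sqrt{1-\gamma(s)^2}},$$
where $\gamma(r_*)=1$. The spindle $Z_\varepsilon$ is the set of the points $(y',y_n)\in\mathbb R^m\times\mathbb R$ with $|y'|\le r_*$ and $|y_n|\le f(|y'|)$.
\end{defn}

\begin{rem}\label{rem:H}
Since $\gamma$ is continuous and nondecreasing, $Z_\varepsilon$ is convex, and its boundary is $C^{1,1}$ except at the two vertices. The sum of the principal curvatures at distance $r$ from the axis is $\gamma'+(m-1)\gamma/r$. It equals $\frac{m^2}{m+1}\frac\varepsilon r$ on the two cones $r<\varepsilon$, and it equals $m$ elsewhere.
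\end{rem}

We prove (Theorem \ref{thm:main}) that for small $\varepsilon$ and every convex body $E$
$$\lH(E)\geq\lH(Z_\varepsilon)\quad\Longrightarrow\quad D(E)\geq D(Z_\varepsilon),$$
with equality only if $E$ is similar to $Z_\varepsilon$. To express the best constants, put $\varphi_3(t)=t^2/\log(1/t)$ and, for $n\geq4$,
$$\varphi_n(t)=\frac{4(n-1)\,\omega_{n-1}}{n^2(n+1)(n-2)\,\omega_n}\left(\frac{2n(n-3)}{(n-1)(n-2)}\right)^{\frac{n-1}2}t^{\frac{n+1}2}.$$
We show (Theorem \ref{thm:const}) that, as $D\to0$, the lower limits of $D/\varphi_n(\lH)$, $D/\varphi_n(\lambda_0)$ and $D/\varphi_n(\lS)$ are
$$1,\qquad\frac12,\qquad\frac12(1+\eta_n)^{-\frac{n-1}2},\qquad\text{where }\ \eta_n=\frac n{n-2}\big(n(n-2)\big)^{-\frac2{n-1}}.$$
In particular, the optimal value of the limit in \cite{BCP2} is $128\pi^3$.

For $n=3$, spindles of this type go back to Zalgaller \cite{Za}, who treated the problem with prescribed diameter; Campi and Gronchi \cite{CG} solved its analogue for the mean width. A diameter singles out an axis about which one can symmetrize. The deviation $\lH$ does not: it is determined by up to $n+1$ contact points, which may be tips or flat spots, and symmetrization can decrease it. We therefore use no symmetrization. Convexity turns each contact point into a linear inequality for the gauge function of $E$, with equality for the vertices of the spindle. The interaction of two contact points is then bounded by an affine function of their scalar product, as in the linear programming bounds for energies on spheres \cite{Yu}, and the linear part disappears because the contact points are balanced. Finally we expand the perimeter as in \cite{Fu}, but around a slightly bent spindle rather than around the ball, so that all the errors can be absorbed.

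\section{Main Results}

We begin with some notation and six lemmas. The letters $C,c$ denote positive constants depending only on $n$. The parameter $\varepsilon$ is small, and the symbols $O$, $o$, $\sim$ refer to $\varepsilon\to0$, uniformly in all the other data. We write $\Sp=\Sp^{n-1}$, $d$ for the geodesic distance, $\langle\phi,\psi\rangle=\int_\Sp\phi\psi$, and $h_E$ for the support function. Let
$$|Z_\varepsilon|=\omega_nr_\varepsilon^n,\qquad S=Z_\varepsilon/r_\varepsilon,\qquad \lambda=\lambda(\varepsilon)=f(0)/r_\varepsilon-1.$$

\begin{lem}\label{lem:geom}
We have $r_\varepsilon=1+O(\varepsilon^m)$ and
\begin{equation}\label{eq:lambda}
\lambda\sim\frac{\varepsilon^2}3\log\frac1\varepsilon\quad(m=2),\qquad\lambda\sim\frac{m(m-1)\,\varepsilon^2}{2(m+1)(m-2)}\quad(m\geq3).
\end{equation}
Moreover $B_{1-C\varepsilon^m}\subset S\subset B_{1+\lambda}$ and $\lH(S)=\lambda$. On any fixed compact subset of $\Sp$ not containing the poles, the radial function of $S$ is $1+O(\varepsilon^m)$ in $C^4$.
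\end{lem}

\begin{proof}
Clearly $r_*=1+O(\varepsilon^m)$. For $r>\varepsilon$ we have $\gamma'=1-(m-1)q(\varepsilon/r)^m$, hence $r^m/\gamma'=\gamma^m+O(\varepsilon^m)$. Taking $\gamma$ as variable on $(\varepsilon,r_*)$,
$$|Z_\varepsilon|=2\omega_m\int_0^{r_*}\frac{r^m\gamma\,dr}{\sqrt{1-\gamma^2}}=2\omega_m\int_0^1\frac{s^{m+1}ds}{\sqrt{1-s^2}}+O(\varepsilon^m)=\omega_n+O(\varepsilon^m).$$
With $\gamma_0=(1+q)\varepsilon$, the formula for $\gamma'$ also gives
$$f(0)=\frac{\gamma_0\varepsilon}{\sqrt{1-\gamma_0^2}}+\sqrt{1-\gamma_0^2}+(m-1)q\varepsilon^m\int_\varepsilon^{r_*}\frac{\gamma r^{-m}dr}{\sqrt{1-\gamma^2}}.$$
The first two terms add up to $1+\frac12(1-q^2)\varepsilon^2+O(\varepsilon^4)$. The third one is asymptotic to $q\varepsilon^2\log\frac1\varepsilon$ if $m=2$, and to $\big(\frac{(m-1)q}{m-2}+\frac{q^2}2\big)\varepsilon^2$ if $m\geq3$. This proves \eqref{eq:lambda}; in particular $\varepsilon^m=o(\lambda)$.

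From $\gamma'\le1$ we get $f\geq\sqrt{1-\gamma^2}$, so $(r^2+f^2)'\le2(r-\gamma)\le0$. Thus $B_{r_*}\subset Z_\varepsilon\subset B_{f(0)}$. This gives the inclusions and $\lH(S)\le\lambda$, and equality holds because $S$ has diameter $2(1+\lambda)$. Finally, outside the cones the radial function $\rho(\theta)$ of $Z_\varepsilon$ solves the second order ordinary differential equation of constant mean curvature, with $\rho(\pi/2)=r_*$ and $\rho'(\pi/2)=0$. The constant $1$ solves the same equation, so the last claim follows from the smooth dependence on the initial data.
\end{proof}

Since $\lambda(\varepsilon)$ is continuous, it takes all small positive values.

To a Lipschitz function $u<1$ on $\Sp$ we associate the star-shaped set $E_u$ with radial function $(1-u)^{-1}$, that is, with gauge function $1-u$. We denote by $v_e=v_{-e}$ the function associated with the copy of $S$ whose axis is $e\in\Sp$. We call $u$ \emph{admissible} if $|u|+|\nabla u|^2\le C_0\lambda$, where $C_0=C_0(n)$ is a fixed large constant. If $E_u$ is convex, then $g=1-u$ is the support function of the polar body, so $g^2+|\nabla g|^2\le\max g^2$. Hence in this case $u=O(\lambda)$ implies $|\nabla u|^2=O(\lambda)$. Put $H=mr_\varepsilon$ and
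$$L(u)=P(E_u)-H|E_u|=\int_\Sp\ell(u,\nabla u),\qquad M(u)=\Big(|E_u|,\int_{E_u}y\,dy\Big),$$
where $\ell(s,p)=(1-s)^{-n}\big(\sqrt{(1-s)^2+|p|^2}-H/n\big)$.

Let $\Pi$ be the $L^2$ projection onto the affine functions. We set
$$Q(w,\phi)=\int_\Sp(\nabla w\cdot\nabla\phi-mw\phi),\qquad\|w\|^2=Q(w-\Pi w)+\int_\Sp(\Pi w)^2,$$
with $Q(w)=Q(w,w)$. By expansion in spherical harmonics, $\|\cdot\|$ is a Hilbert norm equivalent to that of $W^{1,2}(\Sp)$. Let $G\phi$ be the solution of $-\Delta w-mw=\phi-\Pi\phi$ with $\Pi w=0$, and let $\|\phi\|_*^2=\langle\phi,G\phi\rangle=\|G\phi\|^2$. The scalar product of $G\phi$ and $w$ associated with $\|\cdot\|$ is $\langle\phi-\Pi\phi,w\rangle$.

\begin{lem}\label{lem:exp}
Let $u,v$ be admissible, $w=u-v$ and $\phi\in W^{1,2}(\Sp)$. Then
\begin{align}
L(u)-L(v)&=L'(v)w+\tfrac12Q(w)+O(\sqrt\lambda)\|w\|^2,\label{eq:T1}\\
(L'(u)-L'(v))\phi&=Q(w,\phi)+O(\sqrt\lambda)\|w\|\|\phi\|,\label{eq:T2}\\
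\|\Pi w\|&\le C\lambda\|w\|+C|M(u)-M(v)|.\label{eq:T3}
\end{align}
If $M(u)=M(0)$, then
\begin{equation}\label{eq:T4}
P(E_u)-P(B_1)=\big(\tfrac12+O(\sqrt\lambda)\big)\|u\|^2.
\end{equation}
\end{lem}

\begin{proof}
For $|s|+|p|^2\le C_0\lambda$ the Hessian of $\ell$ is $\operatorname{diag}(-m,I)+O(\sqrt\lambda)$, which gives \eqref{eq:T1} and \eqref{eq:T2}. The two components of $M(u)$ are $\frac1n\int(1-u)^{-n}$ and $\frac1{n+1}\int(1-u)^{-n-1}x$. Hence $M(u)-M(v)=(\int w,\int wx)+O(\lambda)\int|w|$, which gives \eqref{eq:T3}. For \eqref{eq:T4} take $v=0$: the derivative $L'(0)$ is the constant $m-H=O(\varepsilon^m)$, and $\int u=O(\|u\|^2)$ by the volume constraint.
\end{proof}

We now introduce two test functions, one for tips and one for flat spots. Fix $e\in\Sp$ and put $\theta=d(\cdot,e)$, $\rho=(1-v_e)^{-1}$, $r=\rho\sin\theta$ and $r_0=\varepsilon/r_\varepsilon$. On the spherical cap corresponding to the cone with vertex $(1+\lambda)e$ we define
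$$\sigma_e=H\Big(\frac m{m+1}\,\frac{r_0}r-1\Big)\rho^{n+1},$$
and we set $\sigma_e=0$ elsewhere. By Remark \ref{rem:H} and the first variation formula,
\begin{equation}\label{eq:EL}
L'(v_e)\phi=\langle F_e,\phi\rangle,\qquad F_e=\sigma_e+\sigma_{-e}.
\end{equation}
The vertices give no contribution, since $\nabla v_e$ is bounded and $m\geq2$. Let $\kappa=\int\sigma_e\cos\theta$. Given a constant $r_1=r_1(n)\in(0,1)$, let $\tau_e$ be the multiple of the characteristic function of $\{\theta<r_1\varepsilon\}$ with $\int\tau_e\cos\theta=\kappa$. Finally, let
$$c_\sigma=\kappa-\int\sigma_e,\qquad c_\tau=\int\tau_e-\kappa.$$

In normal coordinates at $e$, dilated by $1/\varepsilon$, the functions $\sigma_e$ and $\tau_e$ are bounded in modulus by $C|\zeta|^{-1}\mathbf 1_{|\zeta|<2}$, $\zeta\in\mathbb R^m$. They converge a.e.\ to
$$\sigma_0=m\Big(\frac m{(m+1)|\zeta|}-1\Big)\mathbf 1_{|\zeta|<1},\qquad\tau_0=mq\,r_1^{-m}\mathbf 1_{|\zeta|<r_1}.$$
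Computing the moments of order $0$ and $2$ of these limits, we find
\begin{equation}\label{eq:mom}
\kappa\sim m\omega_mq\,\varepsilon^m,\qquad c_\sigma\sim\frac{m\kappa\varepsilon^2}{2(m+2)}\,\frac{m-1}{m+1},\qquad c_\tau\sim\frac{m\kappa\varepsilon^2}{2(m+2)}\,r_1^2 .
\end{equation}
Both $\sigma_e$ and $\tau_e$ have $L^1$ norm $O(\kappa)$.

\begin{lem}\label{lem:test}
If $E=E_u$ is convex, then for every $e\in\Sp$
$$\langle\sigma_e,u\rangle\geq\kappa u(e)-c_\sigma,\qquad-\langle\tau_e,u\rangle\geq\kappa\Big(\frac1{h_E(e)}-1\Big)-c_\tau.$$
The first inequality is an equality for $u=v_e$, so that
\begin{equation}\label{eq:Gamma}
\Gamma:=\langle\sigma_e,v_e\rangle=\frac{\kappa\lambda}{1+\lambda}-c_\sigma.
\end{equation}
\end{lem}

\begin{proof}
On $\partial S$ we have $\rho^ndx=(y\cdot\nu)\,d\mathcal H^m(y)$, where $\nu$ is the outer normal, and $y\cdot\nu$ is constant on the cone. Therefore $\int\sigma_e\sin\theta$ is a multiple of
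$$\int_0^{r_0}\Big(\frac m{m+1}r_0-r\Big)r^{m-1}dr=0.$$
Write the gauge function $g=1-u$ as $g=g(e)\cos\theta+j\sin\theta$. Along the meridian issuing from $e$ in the direction $\xi$ we have $j=(g(e+\xi\tan\theta)-g(e))/\tan\theta$, which is nondecreasing in $\theta<\pi/2$ by convexity. Since $\sigma_e$ changes sign only once, from positive to negative, we get $\int\sigma_e\,j\sin\theta\le0$. Hence $\langle\sigma_e,g\rangle\le\kappa g(e)$, which is the first inequality. For $u=v_e$ the function $j$ is constant on the support of $\sigma_e$, so equality holds. The second inequality follows from $g\geq\cos\theta/h_E(e)$.
\end{proof}

The next lemma explains why two opposite tips are the cheapest configuration. By rotational invariance we can write $\langle\sigma_x,G\sigma_y\rangle=k(x\cdot y)$. Let $a+bt$ be the affine function which agrees with $k(t)$ at $t=\pm1$, and let
$$\Lambda(x,y)=\|\sigma_x-\sigma_y\|_*^2+b\,d(x,y)^2.$$

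\begin{lem}\label{lem:ker}
We have $c\kappa\lambda\le b\le C\kappa\lambda$, $\|\tau_e\|_*^2\le Cb$ and $a-b=O(\kappa^2)=o(b)$. Moreover, for $x,y\in\Sp$ and $t=x\cdot y$, the following statements hold.
\begin{enumerate}
\item[a)] $a+bt-k(t)\geq0$, and $a+bt-k(t)\geq c\Lambda(x,y)$ if $t\geq-\frac12$.
\item[b)] $a-bt+\langle\sigma_x,G\tau_y\rangle\geq(1-o(1))\,b\,(1-t)$.
\item[c)] For a suitable choice of $r_1$,
$$a+bt-\langle\tau_x,G\tau_y\rangle\geq-o(\kappa\varepsilon^2)\qquad\text{and}\qquad c_\sigma-c_\tau\geq c\kappa\varepsilon^2.$$
\end{enumerate}
\end{lem}

\begin{proof}
The operator $G$ has a kernel $\mathcal G(d(x,y))$, smooth off the diagonal, with the usual singularity of a Green function. Namely, as $d\to0$,
$$\mathcal G(d)=\frac1{2\pi}\log\frac1d+\text{const}+o(1)\quad(m=2),\qquad\mathcal G(d)\sim\frac{d^{2-m}}{m(m-2)\omega_m}\quad(m\geq3).$$
The Newtonian fields of $\sigma_0$ and $\tau_0$ (logarithmic if $m=2$) are radial. Both equal $qr^{1-m}$ for $r\geq1$, while for $r<1$ they are
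$$N_\sigma(r)=1+q-r,\qquad N_\tau(r)=q\min\{r\,r_1^{-m},\,r^{1-m}\}.$$
Let $\phi,\phi'$ stand for $\sigma$ or $\tau$. Since $\int\phi_e=\kappa(1+O(\varepsilon^2))$, rescaling and dominated convergence give
\begin{equation}\label{eq:self}
\|\phi_e\|_*^2=\kappa^2\mathcal G(\varepsilon)+\varepsilon^{m+2}\Big(m\omega_m\int_0^1N_\phi^2\,r^{m-1}dr+o(1)\Big).
\end{equation}
By \eqref{eq:lambda} and \eqref{eq:mom}, this is comparable to $\kappa\lambda$. On the other hand, where $d=d(x,y)$ is bounded away from zero,
\begin{equation}\label{eq:far}
\langle\phi_x,G\phi'_y\rangle=\kappa^2(\mathcal G(d)+o(1))\qquad\text{in $C^2$ with respect to $y$.}
\end{equation}
Since $a\pm b=k(\pm1)$ and $\kappa=o(\lambda)$, the first assertions follow. The gradient of $k(x\cdot y)$ vanishes at $y=-x$, so \eqref{eq:far} also yields
\begin{equation}\label{eq:anti}
|k(t)-k(-1)|\le C\kappa^2(1+t)\qquad\text{for }d\geq\tfrac14.
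\end{equation}

a) We have the two identities
$$a+bt-k(t)=b(1+t)-\big(k(t)-k(-1)\big)=\tfrac12\|\sigma_x-\sigma_y\|_*^2-b(1-t).$$
If $d\geq\frac14$, then \eqref{eq:anti} shows that this quantity is at least $\frac b2(1+t)$ and that $\|\sigma_x-\sigma_y\|_*^2\sim4b$, which proves the claim. If $0<d<\frac14$, choose an integer $N$ with $\frac14\le Nd\le\frac12$. The triangle inequality, applied to $N$ steps of length $d$ along a great circle, gives $\|\sigma_x-\sigma_y\|_*^2\geq b/N^2\geq4bd^2$. As $1-t\le d^2/2$, the second identity gives $a+bt-k(t)\geq\frac14\Lambda(x,y)$.

b) We have to show that $k(-1)+\langle\sigma_x,G\tau_y\rangle\geq-o(b)(1-t)$, and we may argue along sequences with $\varepsilon\to0$. If $d$ stays away from zero, the left-hand side is $O(\kappa^2)$ by \eqref{eq:far}. If $d\to0$, it suffices to check that $\kappa^{-2}\langle\sigma_x,G\tau_y\rangle\to+\infty$. When $d/\varepsilon\to\infty$, this ratio is asymptotic to $\mathcal G(d)$. When $d/\varepsilon$ converges and $m=2$, it is $\frac1{2\pi}\log\frac1\varepsilon+O(1)$. When $d/\varepsilon$ converges and $m\geq3$, the quantity $\varepsilon^{-m-2}\langle\sigma_x,G\tau_y\rangle$ tends to the integral of the potential of $\sigma_0$ against a translate of $\tau_0$. This integral is positive because $N_\sigma>0$, and $\kappa^2=o(\varepsilon^{m+2})$.

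c) Let $\bar r^2=\frac{m-1}{m+1}$. The number $\bar r^{1-m}=(1+\frac2{m-1})^{(m-1)/2}$ is always less than $3$, and equals $\sqrt3$ for $m=2$. Since $1-\bar r\geq\frac1{m+1}$, we obtain
$$q\bar r^{1-m}<qm\le1+q-\bar r.$$
We choose $r_1<\bar r$ such that $qr_1^{1-m}<1+q-r_1$ still holds. Then $c_\sigma-c_\tau\geq c\kappa\varepsilon^2$ by \eqref{eq:mom}. Furthermore $N_\tau\le N_\sigma$, on $(0,r_1]$ by monotonicity and on $[r_1,1]$ by the convexity of $r^{1-m}$. Hence \eqref{eq:self} and \eqref{eq:far} give
$$\langle\tau_e,G\tau_e\rangle\le k(1)+o(\kappa\varepsilon^2),\qquad\langle\tau_e,G\tau_{-e}\rangle=k(-1)+o(\kappa\varepsilon^2).$$
The proof of a) applies to $\tau$ as well, and shows that $\langle\tau_x,G\tau_y\rangle$ lies below the affine function of $t$ which interpolates these two values.
\end{proof}

Unless otherwise stated, $r_1$ is chosen as in c). Note that
\begin{equation}\label{eq:pair}
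|\langle\sigma_e,w\rangle|+|\langle\tau_e,w\rangle|\le C\sqrt b\,\|w\|\qquad\text{for all }w\in W^{1,2}(\Sp).
\end{equation}

The tips of a competitor need not be exactly opposite, so we have to bend the spindle. Fix a smooth function $\chi:\mathbb R\to[0,1]$ with $\chi(t)+\chi(-t)=1$ and $\chi=1$ on $[\frac12,\infty)$, and put $\chi_e(x)=\chi(x\cdot e)$. For $e,e'\in\Sp$ with $\delta=d(e',-e)\le\frac1{10}$ we define
\begin{equation}\label{eq:bent}
\tilde v=\chi_ev_e+\chi_{e'}v_{e'},\qquad\tilde F=\sigma_e+\sigma_{e'},\qquad\tilde U=\tilde v-G\tilde F.
\end{equation}
The function $\tilde v$ is admissible. It equals $v_e$ where $x\cdot e\geq\frac34$ and $v_{e'}$ where $x\cdot e\le-\frac34$. For $\delta=0$ the three functions reduce to $v_e$, $F_e$ and $U_e=v_e-GF_e$.

\begin{lem}\label{lem:bent}
With this notation:
\begin{enumerate}
\item[a)] $L'(\tilde v)-\tilde F$ is a function bounded by $C\kappa\delta$, and
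$$L(\tilde v)=L(v_e)+O(\kappa^2\delta^2),\qquad M(\tilde v)=M(0)+O(\kappa\delta);$$
\item[b)] $\|\tilde U\|\le C(\sqrt{\lambda b}+\kappa\delta)=o(\sqrt b)$;
\item[c)] $\langle\sigma_e-\sigma_x,\tilde U\rangle=o(1)\big(\Lambda(x,e)+b\delta^2\big)$ whenever $x\cdot e\geq-\frac12$.
\end{enumerate}
\end{lem}

\begin{proof}
a) On the band $A=\{|x\cdot e|\le\frac45\}$, Lemma \ref{lem:geom} gives $\tilde v-v_e=O(\kappa\delta)$ in $C^2$. Together with \eqref{eq:EL}, this proves the first claim. Put $j(u)=\ell(u,\nabla u)-\ell(0,0)$. Since $j(v_e)$ is even, $\int\chi_ej(v_e)=\frac12\int j(v_e)$, and so
$$L(\tilde v)-L(v_e)=\int_A\big(j(\tilde v)-\chi_ej(v_e)-\chi_{e'}j(v_{e'})\big).$$
As $\nabla\ell(0,0)=O(\kappa)$, Lemma \ref{lem:geom} shows that the right-hand side is a function of $e'$ with $C^2$ norm $O(\kappa^2)$. It vanishes at $e'=-e$ and is invariant under the rotations fixing $e$. Hence it is $O(\kappa^2\delta^2)$.

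We split in the same way the integrals of $(1-u)^{-n}-1$ and of $((1-u)^{-n-1}-1)x$. The integrals over $A$ are now $O(\kappa\delta)$, and we obtain
$$M(\tilde v)-M(0)=(0,\alpha(e+e'))+O(\kappa\delta),\qquad|\alpha|\le C\int|v_e|.$$
Finally $\int|v_e|\le C\kappa$, because $v_e\geq-C\kappa$ and $n\int v_e\le\int((1-v_e)^{-n}-1)=0$.

b) We apply \eqref{eq:T2} to $\tilde v$ and $0$, with $\phi=\tilde U-\Pi\tilde U$, and we bound $\Pi\tilde U=\Pi\tilde v$ by \eqref{eq:T3}. By a), this gives $\|\tilde U\|\le C\sqrt\lambda\|\tilde v\|+C\kappa\delta$. It remains to use $\|\tilde v\|\le\|\tilde U\|+C\sqrt b$.

c) The functions $v_e-v_x$ and $F_e-F_x$ are even and have mean zero, so they are annihilated by $\Pi$. By \eqref{eq:T2} and \eqref{eq:EL}, $\|U_e-U_x\|\le C\sqrt\lambda\|v_e-v_x\|$, and therefore $\|U_e-U_x\|\le C\sqrt\lambda\|F_e-F_x\|_*$. Using first that $U_e$ is even, and then the reflection which exchanges $e$ and $x$, we find
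$$\langle\sigma_e-\sigma_x,U_e\rangle=\tfrac12\langle F_e-F_x,U_e\rangle=\tfrac14\langle F_e-F_x,U_e-U_x\rangle=O(\sqrt\lambda)\Lambda(x,e).$$
On $\{y\cdot e\geq-\frac45\}$ the function $\tilde U-U_e=\tilde v-v_e-G(\sigma_{e'}-\sigma_{-e})$ is $O(\kappa\delta)$ in $C^1$. Its pairing with $\sigma_e-\sigma_x$ is thus $O(\kappa^2\delta\,d(x,e))$, and we conclude because $\kappa^2=o(b)$.
\end{proof}

\begin{lem}\label{lem:def}
Both $\Gamma$ and $P(S)-P(B_1)$ are equal to $2a+O(\sqrt\lambda\,b)$, and
\begin{equation}\label{eq:DS}
\|\sigma_e\|_*^2\sim\Gamma\sim\frac{4\kappa\lambda}{m+2},\qquad D(S)\sim\varphi_n(\lambda).
\end{equation}
Moreover, let $u$ be admissible with $M(u)=M(0)$, and let $\phi$ satisfy $\|\phi\|_*^2=O(b)$ and $\int|\phi|=O(\kappa)$. Then
\begin{equation}\label{eq:dual}
P(E_u)-P(B_1)\geq\langle\phi,u\rangle-\tfrac12\|\phi\|_*^2-C\sqrt\lambda\,b.
\end{equation}
\end{lem}

\begin{proof}
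We have $\langle\sigma_e,GF_e\rangle=\frac12\|GF_e\|^2=2a$, and $\|v_e-GF_e\|\le C\sqrt{\lambda b}$ by Lemma \ref{lem:bent}. So the first claim follows from \eqref{eq:pair} and \eqref{eq:T4}. Also $\|\sigma_e\|_*^2=a+b\sim2a$. The remaining relations in \eqref{eq:DS} are obtained by inserting \eqref{eq:lambda} and \eqref{eq:mom} in \eqref{eq:Gamma} and dividing by $P(B_1)=n\omega_n$. Finally, \eqref{eq:T3} gives $\langle\phi,u\rangle\le(\|\phi\|_*+C\kappa\lambda)\|u\|$, and \eqref{eq:dual} follows from \eqref{eq:T4} and Young's inequality.
\end{proof}

We can now identify the optimal sets.

\begin{thm}\label{thm:main}
For every $n\geq3$ there is $\varepsilon_0>0$ with the following property. If $0<\varepsilon<\varepsilon_0$ and $E\subset\mathbb R^n$ is a convex body with $\lH(E)\geq\lH(Z_\varepsilon)$, then
$$D(E)\geq D(Z_\varepsilon),$$
with equality if and only if $E$ is similar to $Z_\varepsilon$. Every sufficiently small positive number is equal to $\lH(Z_\varepsilon)$ for some $\varepsilon<\varepsilon_0$.
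\end{thm}

\begin{proof}
The last assertion was observed after Lemma \ref{lem:geom}. For the rest we proceed in five steps. In the first four we assume that $|E|=\omega_n$, $x_E=0$ and
\begin{equation}\label{eq:hyp}
\lambda\le\lambda':=\lH(E)\le2\lambda,\qquad P(E)\le P(S),
\end{equation}
and we prove that, if $\varepsilon$ is small, $E$ is a rotation of $S$.

\textbf{Step 1.} \emph{The contact points.} Let $z$ minimize
$$d_{\mathcal H}(E,B_1(z))=\max_{\xi\in\Sp}|h_E(\xi)-1-z\cdot\xi|.$$
Then $B_{1-\lambda'}(z)\subset E\subset B_{1+\lambda'}(z)$. Hence $|z|\le C\lambda$, and $E=E_u$ with $u$ admissible and $M(u)=M(0)$. By the minimality of $z$ and Carath\'eodory's theorem, there are at most $n+1$ directions $\xi_i$, signs $s_i=\pm1$ and weights $\mu_i>0$ such that
$$h_E(\xi_i)=1+z\cdot\xi_i+s_i\lambda',\qquad\sum\mu_i=1,\qquad\sum\mu_is_i\xi_i=0.$$
Let $I^\pm=\{i:s_i=\pm1\}$. For $i\in I^+$ the point $z+(1+\lambda')\xi_i$ lies on $\partial E$. We write it as $l_ix_i$, with $l_i>0$ and $x_i\in\Sp$, and we put $\phi_i=\sigma_{x_i}$. Then $u(x_i)=1-1/l_i$ and
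\begin{equation}\label{eq:li}
l_i\geq1+\lambda'+z\cdot\xi_i+\tfrac13|z_i^\perp|^2,
\end{equation}
where $z_i^\perp$ is the component of $z$ orthogonal to $\xi_i$. For $i\in I^-$ we put $x_i=\xi_i$, $l_i=h_E(\xi_i)$ and $\phi_i=-\tau_{x_i}$. In both cases $l_i=1+O(\lambda)$. Define
$$T=\sum\mu_is_i(l_i-1),\qquad W=\sum\mu_il_i,\qquad p_i=\frac{\mu_il_i}W,\qquad p^-=\sum_{I^-}p_i,$$
$$\beta=\sum p_is_ix_i,\qquad\bar F=2\sum p_i\phi_i.$$
The relation $\sum\mu_is_i\xi_i=0$ gives $W\beta=\sum_{I^+}\mu_iz+\sum_{I^-}\mu_i(1+\lambda'-l_i)\xi_i$. Using it also in the definition of $T$, we get
\begin{equation}\label{eq:Tbeta}
T-\lambda\geq\frac13\sum_{I^+}\mu_i|z_i^\perp|^2,\qquad|\beta|\le C(|z|+\lambda p^-)\le C\lambda.
\end{equation}
Since $W=1+T+O(\lambda p^-)$ and $T=O(\lambda)$, we have
$$\frac TW\geq\frac\lambda{1+\lambda}+\frac{T-\lambda}2-C\lambda^2p^-.$$
Here $\lambda^2=o(\varepsilon^2)$. Therefore, by Lemma \ref{lem:test} and Lemma \ref{lem:ker} c),
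\begin{equation}\label{eq:gain}
\begin{split}
\langle\bar F,u\rangle-2\Gamma&\geq2\kappa\Big(\frac TW-\frac\lambda{1+\lambda}\Big)+2p^-(c_\sigma-c_\tau)\\
&\geq\kappa(T-\lambda)+c\kappa\varepsilon^2p^-.
\end{split}
\end{equation}

\textbf{Step 2.} \emph{The flat spots have small weight.} Put
$$g_{ij}=a+b\,s_is_j\,x_i\cdot x_j-\langle\phi_i,G\phi_j\rangle,\qquad\Sigma=\sum_{i,j\in I^+}p_ip_jg_{ij},$$
$$Y=\langle\bar F,u\rangle-2\Gamma+2\sum_{i,j}p_ip_jg_{ij}.$$
Expanding $\|\bar F\|_*^2$, we obtain the identity
\begin{equation}\label{eq:Y}
\langle\bar F,u\rangle-\tfrac12\|\bar F\|_*^2=Y+2\Gamma-2a-2b|\beta|^2.
\end{equation}
By \eqref{eq:hyp}, \eqref{eq:Tbeta} and Lemma \ref{lem:def}, applied with $\phi=\bar F$, it follows that $Y\le C\sqrt\lambda\,b$. On the other hand, \eqref{eq:gain} and Lemma \ref{lem:ker} give
$$Y\geq\kappa(T-\lambda)+c\kappa\varepsilon^2p^-+2\Sigma+2b\sum_{i\in I^+,\,j\in I^-}p_ip_j(1-x_i\cdot x_j),$$
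where all four terms are nonnegative. Hence $\Sigma=o(b)$ and $p^-\le C\lambda^{3/2}\varepsilon^{-2}=o(1)$. Consequently $\sum_{I^+}p_ix_i=o(1)$, and the last sum above is $p^-(1+o(1))$. We conclude that
\begin{equation}\label{eq:Ylow}
Y\geq\kappa(T-\lambda)+\Sigma+bp^-.
\end{equation}

\textbf{Step 3.} \emph{The tips form two almost opposite clusters.} Let $i_0$ be an index of largest weight. Then $p_{i_0}\geq\frac1{n+1}$, so $i_0\in I^+$. Put
$$e=x_{i_0},\qquad J=\{i\in I^+:x_i\cdot e\geq-\tfrac12\},\qquad J'=I^+\setminus J,$$
and let $p,p'$ be the total weights of $J,J'$. Lemma \ref{lem:ker} a) gives $\sum_Jp_i\Lambda(x_i,e)\le C\Sigma=o(b)$, so $\sum_Jp_ix_i=pe+o(1)$. Since $\beta$ and $p^-$ are $o(1)$, we get $p'\geq p-o(1)$, and thus $p'\geq\frac13$. Choose $i_1\in J'$ with $p_{i_1}\geq\frac1{3n}$ and put $e'=x_{i_1}$. The points $x_i$, $i\in J'$, are within distance $\pi/3$ of $-e$. So they satisfy $x_i\cdot e'\geq-\frac12$, and $\sum_{J'}p_i\Lambda(x_i,e')\le C\Sigma$.

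Write $e_i=e$ for $i\in J$ and $e_i=e'$ for $i\in J'$, and set
$$\mathcal R=\sum_{I^+}p_i\Lambda(x_i,e_i)+bp^-+b|\beta|^2.$$
By \eqref{eq:Ylow},
\begin{equation}\label{eq:R}
\mathcal R\le C(Y+b|\beta|^2)=o(b).
\end{equation}
The definition of $\beta$ gives $|pe+p'e'|\le C\sqrt{\mathcal R/b}$, while $p+p'=1-p^-$. Hence, with $\delta=d(e',-e)$,
\begin{equation}\label{eq:delta}
|1-2p|+|1-2p'|+\delta\le C\sqrt{\mathcal R/b}.
\end{equation}
In particular $\delta=o(1)$ and $\kappa^2\delta^2=o(1)\mathcal R$.

\textbf{Step 4.} \emph{Comparison with the bent spindle.} Let $\tilde v,\tilde F,\tilde U$ be as in \eqref{eq:bent}. Put $w=u-\tilde v$ and $\Psi=\tilde F-\bar F$, so that
$$\Psi=2\sum_{I^+}p_i(\sigma_{e_i}-\sigma_{x_i})+(1-2p)\sigma_e+(1-2p')\sigma_{e'}+2\sum_{I^-}p_i\tau_{x_i}.$$
We claim that
\begin{equation}\label{eq:Psi}
\|\Psi\|_*^2\le C\mathcal R,\qquad\|\Pi\Psi\|^2\le C\frac{\kappa^2}b\mathcal R,\qquad\langle\Psi,\tilde U\rangle=o(1)\mathcal R.
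\end{equation}
The first two bounds follow from \eqref{eq:delta} and from $\|\Pi(\sigma_x-\sigma_y)\|\le C\kappa\,d(x,y)$. For the third one, the sum over $I^+$ is controlled by Lemma \ref{lem:bent} c), in which $e$ and $e'$ can be exchanged. By reflection $\langle\sigma_e,\tilde U\rangle=\langle\sigma_{e'},\tilde U\rangle$, so the two middle terms contribute $2p^-\langle\sigma_e,\tilde U\rangle$. This contribution and that of $I^-$ are $o(b)p^-$, by \eqref{eq:pair} and Lemma \ref{lem:bent} b).

Since $|E|=|S|$, we have $P(E)-P(S)=L(u)-L(v_e)$. Therefore \eqref{eq:T1}, \eqref{eq:T3} and Lemma \ref{lem:bent} a) give
$$P(E)-P(S)=\langle\tilde F,w\rangle+\tfrac12\|w\|^2+o(1)(\mathcal R+\|w\|^2).$$
Now $\langle\tilde F,\tilde v\rangle=2\Gamma$ and $u=G\tilde F+\tilde U+w$. Writing $\tilde F=\bar F+\Psi$ and completing the square, we find
\begin{align*}
\langle\tilde F,w\rangle+\tfrac12\|w\|^2={}&\langle\bar F,u\rangle-\tfrac12\|\bar F\|_*^2-2\Gamma+\tfrac12\|\tilde F\|_*^2\\
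&+\tfrac12\|w+G\Psi\|^2+\langle\Psi,\tilde U\rangle+\langle\Pi\Psi,w\rangle.
\end{align*}
By \eqref{eq:anti}, $\frac12\|\tilde F\|_*^2=k(1)+k(e\cdot e')=2a+O(\kappa^2\delta^2)$. Set $X=Y+\frac12\|w+G\Psi\|^2$, which is nonnegative. From \eqref{eq:Y}, \eqref{eq:R} and \eqref{eq:Psi} we obtain
\begin{gather}
P(E)-P(S)=X-2b|\beta|^2+o(1)(\mathcal R+\|w\|^2),\label{eq:fin1}\\
\mathcal R+\|w\|^2\le C(X+b|\beta|^2).\label{eq:fin2}
\end{gather}

It remains to estimate $\beta$. For $i=i_0,i_1$, Lemma \ref{lem:test} gives $\langle\sigma_{x_i},w\rangle\geq\kappa\big(\frac1{1+\lambda}-\frac1{l_i}\big)$. By \eqref{eq:li} and \eqref{eq:pair}, this implies
$$z\cdot\xi_i\le l_i-1-\lambda\le C\sqrt b\,\|w\|/\kappa.$$
Since $\xi_{i_1}=-\xi_{i_0}+o(1)$, we deduce $|z\cdot\xi_{i_0}|\le C\sqrt b\,\|w\|/\kappa+o(1)|z|$. Moreover $|z_{i_0}^\perp|^2\le C(T-\lambda)$ by \eqref{eq:Tbeta}. Hence $|z|^2\le C(T-\lambda)+Cb\|w\|^2/\kappa^2$. Recalling that $b\le C\kappa\lambda$, and using \eqref{eq:Tbeta}, \eqref{eq:Ylow} and \eqref{eq:fin2}, we arrive at
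$$b|\beta|^2\le C\lambda\big(\kappa(T-\lambda)+\|w\|^2+bp^-\big)\le C\lambda(X+b|\beta|^2).$$
Thus $b|\beta|^2\le C\lambda X$, and \eqref{eq:fin1} becomes
$$P(E)-P(S)=(1+o(1))X.$$
For small $\varepsilon$, assumption \eqref{eq:hyp} forces $X=0$. Then $\beta=0$, so $\mathcal R=0$ and $w=0$ by \eqref{eq:fin2}, and $\delta=0$ by \eqref{eq:delta}. This means that $u=v_e$.

\textbf{Step 5.} \emph{Conclusion.} We have proved the theorem for all $\varepsilon$ below some $\varepsilon_1$, under the additional assumption $\lH(E)\le2\lambda(\varepsilon)$. The values $\lambda(\varepsilon)$, $\varepsilon<\varepsilon_1$, cover an interval $(0,\lambda_1)$. If $2\lambda(\varepsilon)<\lH(E)<\lambda_1$, we insert between $Z_\varepsilon$ and $E$ finitely many spindles, so that the deviation is multiplied at each step by a factor in $(1,2]$. The deficit increases strictly at each step, whence $D(E)>D(Z_\varepsilon)$. Finally, by Theorem \ref{thm:F}, the deficit of the bodies with $\lH(E)\geq\lambda_1$ has a positive lower bound. We choose $\varepsilon_0\le\varepsilon_1$ so that $D(Z_\varepsilon)$ is smaller than this bound for all $\varepsilon<\varepsilon_0$.
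\end{proof}

Favard's theorem has the following counterpart in higher dimension.

\begin{cor}
Let $0<\varepsilon<\varepsilon_0$. Among the convex bodies with the same volume and the same perimeter as $Z_\varepsilon$, the spindle is, up to isometries, the only one with the largest circumradius.
\end{cor}

\begin{proof}
The circumradius of $S$ is $1+\lambda$. A body of volume $\omega_n$ with circumradius at least $1+\lambda$ has $\lH\geq\lambda$, so the equality case of Theorem \ref{thm:main} applies.
\end{proof}

The same test functions give the best constants.

\begin{thm}\label{thm:const}
Let $n\geq3$, and let $E$ range over the convex bodies of $\mathbb R^n$ which are not balls. Then
$$\liminf_{D(E)\to0}\frac{D(E)}{\varphi_n(\lH(E))}=1,\qquad\liminf_{D(E)\to0}\frac{D(E)}{\varphi_n(\lambda_0(E))}=\frac12,$$
$$\liminf_{D(E)\to0}\frac{D(E)}{\varphi_n(\lS(E))}=\frac12(1+\eta_n)^{-\frac{n-1}2}.$$
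\end{thm}

\begin{proof}
By Theorem \ref{thm:F}, the three deviations tend to zero with $D(E)$. The first formula follows from Theorem \ref{thm:main} and \eqref{eq:DS}. For the other two we write $\eta=\eta_n=\frac{m+1}{m-1}q^{2/m}$. We shall use that $\Gamma\sim n\omega_n\varphi_n(\lambda)$ and that $\varphi_n(s\lambda)\sim s^{(n+1)/2}\varphi_n(\lambda)$ for fixed $s>0$.

\textbf{Step 1.} \emph{Lower bounds.} Let $E=E_u$ with $M(u)=M(0)$. First choose $\varepsilon$ so that $\lambda=\lambda_0(E)$. There is $x\in\Sp$ such that either $(1+\lambda)x\in\partial E$ or $h_E(x)=1-\lambda$. Take $\phi=\sigma_x$ or $\phi=-\tau_x$ accordingly. Lemmas \ref{lem:test} and \ref{lem:ker} give $\langle\phi,u\rangle\geq\Gamma$ and $\|\phi\|_*^2\le(1+o(1))\Gamma$. By \eqref{eq:dual}, $P(E)-P(B_1)\geq(\frac12-o(1))\Gamma$, which is the lower bound for $\lambda_0$.

Next choose $\varepsilon$ so that $(1+\eta)\lambda=\lS(E)$. The center of a minimal shell is within $C\lambda$ of $x_E$, so $u$ is again admissible. This time we define $\tau$ with $r_1=q^{1/m}$. Then $c_\tau\sim\eta c_\sigma$ by \eqref{eq:mom}, and
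$$\|\tau_e\|_*^2\sim\eta\Gamma.$$
Indeed, by \eqref{eq:self} the left-hand side is asymptotic to $\|\sigma_e\|_*^2$ if $m=2$, where $\eta=1$, and to $\frac{2m}{m^2-4}r_1^2\kappa\varepsilon^2$ if $m\geq3$. Let $x$ be a maximum point of the radial function $\rho$ of $E$, and $y$ a minimum point of $h_E$. Then $\rho(x)-h_E(y)\geq\lS(E)$. For $\phi=\sigma_x-\tau_y$, Lemma \ref{lem:test} and Lemma \ref{lem:ker} b), which hold for any fixed $r_1$, give
$$\langle\phi,u\rangle\geq(1+\eta-o(1))\Gamma,\qquad\|\phi\|_*^2\le(1+\eta+o(1))\Gamma.$$
By \eqref{eq:dual}, $P(E)-P(B_1)\geq(\frac{1+\eta}2-o(1))\Gamma$, which is the lower bound for $\lS$.

\textbf{Step 2.} \emph{Optimality.} If $\int|u|=O(\kappa)$ and $u$ is admissible, then $M(u)=M(0)+O(\kappa)$. The value of $L$ on the ball with the volume of $E_u$ is then $L(0)+O(\kappa^2)$, and so
\begin{equation}\label{eq:up}
n\omega_nD(E_u)=(1+o(1))(L(u)-L(0))+O(\kappa^2).
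\end{equation}

For $\lambda_0$ we take $u_1=\chi_ev_e$, which has a single tip. It coincides with $v_e$ near $e$ and is $O(\kappa)$ in $C^2$ elsewhere, so $E_{u_1}$ is convex. In the notation of the proof of Lemma \ref{lem:bent},
$$L(u_1)-L(0)=\int\chi_ej(v_e)+O(\kappa^2)\sim\tfrac12\Gamma.$$
Since $\lambda_0(E_{u_1})=\lambda+O(\kappa)$, formula \eqref{eq:up} shows that the constant $\frac12$ is attained in the limit.

For $\lS$ we add a flat spot close to the tip. Fix a small $s_0>0$ and a point $y$ with $d(y,e)=2s_0$; the terms $O(\kappa)$ and $o(1)$ may now depend on $s_0$. Put $u_2=u_1-(1-\sqrt\kappa)\psi$, where
$$\psi(x)=\int_{\min\{d(x,y),\,s_0\}}^{s_0}\min\{s,\,q\varepsilon^ms^{1-m}\}\,ds.$$
We have $\psi\geq0$ and $-\nabla^2\psi\le I$ in the sense of distributions. Hence $\nabla^2u_2\le(1-u_2)I$ near the support of $\psi$, and $E_{u_2}$ is convex for small $\varepsilon$. Direct integration gives
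$$\psi(y)\sim\eta\lambda,\qquad\int|\nabla\psi|^2\sim\eta\Gamma,\qquad\int\psi=O(\kappa),\qquad\int\psi^2=o(\kappa\lambda).$$
By \eqref{eq:EL}, $L'(u_1)\psi=0$. So \eqref{eq:T1} and \eqref{eq:up} yield $D(E_{u_2})\sim\frac{1+\eta}2\varphi_n(\lambda)$. The center $z$ of a minimal shell of $E_{u_2}$ satisfies $|z|\le C\lambda$, with $C$ independent of $s_0$. The boundary point in the direction $x$ has distance $1+u_2(x)-z\cdot x+O(\lambda^2)$ from $z$. Comparing $x=e$ with $x=y$, we get
$$\lS(E_{u_2})\geq(1+\eta-Cs_0-o(1))\lambda.$$
We conclude by letting first $\varepsilon\to0$ and then $s_0\to0$.
\end{proof}

\begin{rem}
For $n=3$, Theorem \ref{thm:const} says that the best constants $\Theta$ in the inequalities $\lambda_\bullet^2\le(\Theta+o(1))D\log\frac1D$ are $\frac12$, $1$ and $2$ for $\lambda_\bullet=\lH$, $\lambda_0$ and $\lS$, respectively. The first value gives $\liminf_{\lH\to0}\mathcal Q_*=2(4\pi)^3=128\pi^3$.
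\end{rem}

\begin{rem}
The proof gives no explicit value of $\varepsilon_0$. We expect the spindles to be optimal for every value of the deviation, but we have proved this only for small values.
\end{rem}

\end{document}
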